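# How Much Quadrature Order Can Be Transported?

Claude

*Autonomous unpublished manuscript*

### One Half, in Every Dimension

**Abstract.** Sparse grids and higher-order nets integrate functions of mixed smoothness $\alpha$ against a product measure at the rate $N^{-\alpha}$, up to logarithms, in any dimension $d$. Klebanov and Sullivan proposed moving such rules to other distributions by a transport map, and left open which integrands keep the rate. This paper determines the largest order that a transport map can guarantee on the original class. For every $\alpha\ge2$ it is exactly $\alpha/2$. This holds for every non-product target with a smooth positive density on a cube, and for a large class of targets on $\mathbb R^d$ that contains all non-product Gaussian mixtures. One smooth map with $d+1$ inputs attains the optimum for all $\alpha$, with constants that do not depend on the number of mixture components. No measurable map with any number of inputs does better. By contrast, for almost every Gaussian mixture with sufficiently many components, smooth diffeomorphisms guarantee at most the order $\alpha/d$.

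**Keywords.** Mixed smoothness • mixture distributions • quasi-Monte Carlo • sparse grids • transport maps

**2020 Mathematics Subject Classification.** 65D32 • 65D40 • 65C05 • 41A55 • 46E35

## 1 Introduction

Suppose that an expected value is to be computed from $N$ evaluations of an integrand in $\mathcal F^\alpha$, the class of functions with continuous mixed derivatives up to order $\alpha$ in each variable. Sparse grids and higher-order digital nets achieve the error $N^{-\alpha}$ up to logarithms. Their main attraction is that this exponent does not involve the dimension. They are, however, designed for product measures $\mathbb P_{\rm ref}$.

Klebanov and Sullivan (2023) suggested reaching other targets $\mathbb P_{\rm tar}$ through a map $T$ with $T_\sharp\mathbb P_{\rm ref}=\mathbb P_{\rm tar}$, and gave an ODE whose flow is such a map when the target is a mixture. The transported rule treats $f$ as the original rule treats $f\circ T$. It therefore keeps its rate on

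$$\mathcal C_T=\{f: f\circ T\in\mathcal F^\alpha\}.$$

They posed the description of $\mathcal C_T$ as their main open problem. Behind it lies a more basic question: can any transport map guarantee a dimension-independent order on the class $\mathcal F^\alpha$ itself?

Write $\operatorname{ord}_\alpha(T)$ for the order that $T$ guarantees on $\mathcal F^\alpha$ when it is applied to stable rules of order $\alpha$ (Definition 3.1). Our main result, Corollary 5.2, is that

$$\max_T\ \operatorname{ord}_\alpha(T)=\frac\alpha2\qquad(\alpha\ge2,\ d\ge2)\tag{1.1}$$

for every non-product target that is regular in the sense of Definition 4.1. The maximum runs over all measurable transport maps with any number of inputs. We prove four statements.

- **The order of a smooth map can be read off its Jacobian.** Let $k(T)$ be the largest number of non-zero entries in a row. Then $\mathcal F^m\subseteq\mathcal C_T$ exactly when $m\ge k(T)\alpha$. Under a growth condition, $\operatorname{ord}_\alpha(T)=\alpha/k(T)$.
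- **Diffeomorphisms lose a factor $d$.** For almost every Gaussian mixture with enough components, every smooth diffeomorphic transport has $k(T)=d$. This includes the ODE map of Klebanov and Sullivan.
- **One auxiliary variable reduces the factor to two.** Every regular target has an exact smooth transport of the form
$$T(z_0,z_1,\dots,z_d)=\big(T_1(z_0,z_1),\dots,T_d(z_0,z_d)\big).\tag{1.2}$$
- **The factor two cannot be improved.** If a measurable map guarantees more than $\alpha/2$, then the target is a product measure.

Mixtures are the mechanism behind (1.2). We show that every regular density is an exact mixture of product densities along a smooth curve, and $z_0$ is the parameter of this curve.

**Remark 1.1.** Equation (1.1) concerns transport as a general principle, in which one map must serve every rule of the given order. A rule designed for a particular map can do better. For our map, a suitable tensor product rule comes arbitrarily close to the full order $\alpha$ (Corollary 4.5).

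Section 2 reviews earlier work. Section 3 defines the order of a map and computes it for smooth maps. Section 4 constructs the maps (1.2), and Section 5 proves the two impossibility results. Section 6 lists what remains open, and Appendix A contains the technical proofs.

## 2 Related Work

The closest result is due to Gottschalk, Partow and Riedlinger (2025, Proposition 4.5). They show that a diffeomorphism of the cube which preserves mixed smoothness acts coordinatewise, up to a permutation. Lossless diffeomorphic transport of the class is therefore confined to product targets. We determine the size of the unavoidable loss, for maps that need be neither invertible nor continuous, and construct a map that incurs no more.

Basu and Owen (2016) use the Faà di Bruno formula to give sufficient conditions for quasi-Monte Carlo (QMC) rates after a transformation. Liu (2024), Zeng and Chen (2026) and Chen and Yu (2026) study learned transports through the boundary growth condition of Owen (2006). The conditions of Basu and Owen and of Liu ask for all derivatives of $f$ up to total order $d$ to obtain first-order convergence. This is the factor $d$ that (1.2) reduces to two.

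Maps of the shape (1.2) are familiar for special models, such as one-factor copulas (Krupskii and Joe, 2013) and the Marshall–Olkin algorithm, whose QMC version is studied by Cambou, Hofert and Lemieux (2017). Ho, Owen and Pan (2025) use one coordinate to select a component of a finite mixture. Cui, Dick and Pillichshammer (2023) approximate densities by finite mixtures of products. We take from these works the idea of conditioning on one extra variable. What is new is a representation that is exact, infinitely differentiable and available for all regular targets.

Good point sets exist for arbitrary measures (Aistleitner and Dick, 2014), but they are not obtained by transporting a given rule. Two classical ideas enter our lower bounds. Testing a change of variables with rapidly oscillating exponentials goes back to Beurling and Helson (1953). Counting Taylor coefficients is the argument indicated by Hilbert (1902) in his thirteenth problem.

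## 3 The Order of a Transport Map

We treat two settings together:

- **(U)** $\Omega_s=[-1,1]^s$ and $\mathbb P_{\rm ref}=\operatorname{Unif}(\Omega_s)$;
- **(G)** $\Omega_s=\mathbb R^s$ and $\mathbb P_{\rm ref}=\mathcal N(0,\operatorname{Id}_s)$.

The target $\mathbb P_{\rm tar}$ always has a Lebesgue density $\rho$ on $\Omega_d$, where $d\ge2$. A *transport map* is a Borel map $T\colon\Omega_s\to\Omega_d$ with $T_\sharp\mathbb P_{\rm ref}=\mathbb P_{\rm tar}$. The number $s\in\mathbb N$ of inputs is arbitrary.

For an integer $\alpha$ and a multi-index $\beta$, write $\beta\le\alpha$ if $\beta_j\le\alpha$ for all $j$. The class $\mathcal F^\alpha$ consists of the functions with continuous derivatives $\partial^\beta f$ for $\beta\le\alpha$, and

$$\|f\|_\alpha=\max_{\beta\le\alpha}\ \sup|\partial^\beta f|.$$

A *rule* is a finite sum $Q=\sum_nw_n\delta_{X_n}$ with real weights of sum one. Its transport is $T_\sharp Q=\sum_nw_n\delta_{T(X_n)}$. Put

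$$e_\alpha(Q)=\sup_{\|g\|_\alpha\le1}|Qg-\mathbb P_{\rm ref}\,g|,\qquad \Lambda(Q)=\sum_n|w_n|\,e^{|X_n|^2/4}\ge1.$$

Define $e_\alpha(T_\sharp Q)$ in the same way, with $\mathbb P_{\rm tar}$ in place of $\mathbb P_{\rm ref}$. Constants $c,C>0$ never depend on the rule or the integrand, and $\asymp$ denotes equality up to such constants.

**Definition 3.1.** Let $N$ run through an infinite subset of $\mathbb N$, and let $Q_N$ have at most $N$ nodes. The sequence is *$\alpha$-optimal* if $e_\alpha(Q_N)\le N^{-\alpha+o(1)}$ and $\Lambda(Q_N)=N^{o(1)}$. The *order* $\operatorname{ord}_\alpha(T)$ is the supremum of all $\tau\ge0$ such that

$$e_\alpha(T_\sharp Q_N)\le N^{-\tau+o(1)}\quad\text{for every $\alpha$-optimal sequence.}$$

**Example 3.2.** In (U), Clenshaw–Curtis sparse grids (Novak and Ritter, 1996) and higher-order digital nets (Dick, 2008) are $\alpha$-optimal. For (G), rescale such a rule to a box of side $C\sqrt{\log N}$, multiply its weights by the Gaussian density and normalise; cf. Dick et al. (2018).

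**Definition 3.3.** For a $C^\infty$ transport map let

$$k(T)=\max_{z,\,i}\ \#\{j:\partial_jT_i(z)\ne0\}.$$

The map is *tame* if $|\partial^\beta T(z)|\le C_{\beta,\varepsilon}e^{\varepsilon|z|^2}$ for all $\beta$ and all $\varepsilon>0$.

In (U) every $C^\infty$ map is tame. In (G) tameness is a higher-order form of Owen's growth condition.

**Theorem 3.4 (Order of smooth maps).** *Let $T$ be a $C^\infty$ transport map, $k=k(T)$ and $\alpha,m\in\mathbb N$.*

*(a) We have $f\circ T\in\mathcal F^\alpha$ for all $f\in\mathcal F^m$ if and only if $m\ge k\alpha$.*

*(b) We have $\operatorname{ord}_\alpha(T)\le\alpha/k$.*

*(c) If $T$ is tame, equality holds in (b). More precisely, for $0<\varepsilon<1/k$ and every rule $Q$,*

$$e_{k\alpha}(T_\sharp Q)\le C_\varepsilon\Lambda(Q)\,e_\alpha(Q)^{1-\varepsilon},\qquad e_\alpha(T_\sharp Q)\le C_\varepsilon\Lambda(Q)\,e_\alpha(Q)^{1/k-\varepsilon}.\tag{3.1}$$

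**Proof.** (a) For smooth $f$ and $\beta\le\alpha$, the chain rule gives

$$\partial^\beta(f\circ T)=\sum_\nu c_{\beta\nu}\,(\partial^\nu f)\circ T.\tag{3.2}$$

Each term of $c_{\beta\nu}$ is a product containing, for every $i$, exactly $\nu_i$ derivatives of $T_i$ of positive order. The multi-indices of all factors add up to $\beta$.

Fix $i$ and let $U(z)=\{j:\partial_jT_i(z)\neq0\}$. Every open set contains a point near which $U$ is constant, namely a point that maximises $\#U$ in that set. Near such a point, $c_{\beta\nu}=0$ unless $\nu_i\le\sum_{j\in U}\beta_j\le k\alpha$. By continuity, only multi-indices $\nu\le k\alpha$ occur in (3.2). Approximation by smooth functions extends (3.2) to $f\in\mathcal F^{k\alpha}$, which proves sufficiency.

For necessity, choose an interior point $z$ and an index $i$ with $\#U(z)=k$, and let $\beta=\alpha\mathbf 1_{U(z)}$. The functional $f\mapsto\partial^\beta(f\circ T)(z)$ is a pointwise limit of difference quotients. By Banach–Steinhaus it is bounded with respect to $\|\cdot\|_m$. For $f(x)=e^{\mathrm i\lambda x_i}$ its modulus grows like $\lambda^{k\alpha}$, whereas $\|f\|_m=\lambda^m$ for $\lambda\ge1$. Hence $m\ge k\alpha$.

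(b) This follows from Lemma A.4.

(c) By (3.2) and tameness, $|\partial^\beta(f\circ T)|\le C_\varepsilon\|f\|_{k\alpha}e^{\varepsilon|z|^2}$ for $\beta\le\alpha$ and every $\varepsilon>0$. Lemma A.1 gives the first inequality.

For the second, let $\|f\|_\alpha\le1$ and $\delta=e_\alpha(Q)$, and write $f=\sum_nf_n$ as in Lemma A.2. For $0<\theta<1/k$, the error for $f_n$ is at most

$$C\Lambda(Q)\min\big\{\delta^{1-\varepsilon}2^{(k-1)\alpha|n|_1},\,2^{-\alpha|n|_1}\big\}\le C\Lambda(Q)\,\delta^{(1-\varepsilon)\theta}\,2^{-(1-k\theta)\alpha|n|_1}.$$

This is summable over $n\in\mathbb N_0^d$. Choose $\theta=(1/k-\varepsilon)/(1-\varepsilon)$ if $k\ge2$. If $k=1$, the two inequalities coincide. ∎

**Remark 3.5.** The inclusion $\mathcal F^\alpha\subseteq\mathcal C_T$ is stated for sufficiently smooth diffeomorphisms in Remark 3.11 of the 2023 preprint of Klebanov and Sullivan. By (a), it requires $k(T)=1$, in agreement with Gottschalk, Partow and Riedlinger (2025).

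## 4 Transport Maps with One Auxiliary Variable

Write $\langle x\rangle=2+|x|$.

**Definition 4.1.** In (U), a density is *regular* if it is positive and $C^\infty$ on the closed cube. In (G), it is *regular* if it is positive and $C^\infty$, and there are constants $b\ge0$ and $K_0,K_1,\dots$ such that

$$|\partial^\beta\rho(x)|\le K_{|\beta|}\langle x\rangle^{b|\beta|}\rho(x),\qquad \rho(x)\le K_n\langle x\rangle^{-n},\qquad \rho(x)\le K_0\,\rho(\lambda x)\tag{4.1}$$

for all $x$, $\beta$, $n\in\mathbb N_0$ and $\lambda\in[0,1]$.

**Example 4.2.** The densities of $\mathcal N(a,\Sigma)$ with $|a|\le R$ and $R^{-1}\operatorname{Id}\preceq\Sigma\preceq R\operatorname{Id}$ satisfy (4.1), with $b=1$ and constants depending only on $d$ and $R$. The third condition follows from log-concavity, since $\rho(\lambda x)\ge\min\{\rho(0),\rho(x)\}$.

All three conditions pass to convex combinations with the same constants. Thus every finite Gaussian mixture is regular, *uniformly in the number of components and in the weights*. Further examples are logistic regression posteriors with Gaussian mixture priors, and densities $e^{-V}$ with $V$ a polynomial whose leading homogeneous part is positive definite.

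Call a family of functions on a closed box *controlled* if it is bounded in every $C^n$ and bounded below by a positive constant. The following representation is the core of the construction.

**Lemma 4.3 (Smooth mixtures of products).** *Let $\pi$ be a probability measure on $[-1,1]$, and let $G\in C^\infty([-1,1]^d)$ be positive. There are positive $p_1,\dots,p_d\in C^\infty([0,1]\times[-1,1])$, equal to one for $t$ near $0$ and near $1$, such that*

$$\int p_i(t,y)\,\pi(\mathrm dy)=1,\qquad \int_0^1\prod_{i=1}^dp_i(t,y_i)\,\mathrm dt=\frac{G(y)}{\int G\,\mathrm d\pi^{\otimes d}}.\tag{4.2}$$

*If $G$ ranges over a controlled family, the $p_i$ can be chosen from a controlled family.*

**Proof.** After scaling, $G\ge1$. We first arrange $\int_0^1\prod_ip_i\,\mathrm dt=G$ and normalise afterwards. Let $\eta>0$ be a small constant depending only on $d$.

*Step 1: approximation.* Extend $2G-1$ to a non-negative smooth function of compact support. Convolve it with a narrow Gaussian, and replace the convolution by a Riemann sum. This approximates $2G-1$ arbitrarily well in $C^{2d}([-1,1]^d)$ by an average $M^{-1}\sum_{l=1}^M\prod_ib_{l,i}(y_i)$ with smooth positive factors.

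Set $p_i(t,\cdot)=b_{l,i}$ on the $l$-th of $M$ equal subintervals of $[0,\frac12]$. Remove the jumps by smooth convex interpolation on short intervals, and interpolate in the same way to the constant $1$ near $t=0$ and $t=\frac12$. If the approximation is close enough and these intervals are short enough, then

$$g=G-\tfrac12-\int_0^{1/2}\prod_ip_i\,\mathrm dt\qquad\text{satisfies}\qquad\|g\|_{C^{2d}}<\eta.$$

A controlled family is precompact in $C^{2d}$, so finitely many such choices serve all its members. The remainders $g$ are then bounded in every $C^n$.

*Step 2: exact correction.* Expand $g$ in tensor products of Chebyshev polynomials, enumerated by increasing maximal degree. Absorbing signs into the first factor gives

$$g(y)=\sum_{n\ge1}c_n\prod_i\psi_{n,i}(y_i),\qquad 0\le c_n\le C_q\|g\|_{C^{dq}}\,n^{-q},\qquad \sup|\psi_{n,i}^{(q)}|\le n^{2q}$$

for all $q\in\mathbb N_0$. The first bound is the decay of the Fourier coefficients of $g(\cos\vartheta_1,\dots,\cos\vartheta_d)$. The second is Markov's inequality.

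For each $\sigma\in\{\pm1\}^d$ with $\prod_i\sigma_i=1$, take a translate $\zeta_\sigma\in C_c^\infty(0,1)$ of one non-negative bump, with disjoint supports. Put $\theta_i=\sum_\sigma\sigma_i\zeta_\sigma$. After scaling the bump,

$$\int_0^1\prod_{i=1}^d\theta_i=1,\qquad\int_0^1\prod_{i\in U}\theta_i=0\quad\text{for }\emptyset\ne U\subsetneq\{1,\dots,d\}.\tag{4.3}$$

Partition $[\frac12,\frac34)$ into consecutive intervals $I_n=[t_n,t_n+\ell_n)$ with $\ell_n=1/(4n(n+1))$. Define

$$p_i(t,y)=1+(c_n/\ell_n)^{1/d}\,\theta_i\Big(\frac{t-t_n}{\ell_n}\Big)\,\psi_{n,i}(y)\qquad(t\in I_n),$$

and $p_i=1$ for $t\ge\frac34$. Since $c_n/\ell_n\le C\eta$, we have $p_i\ge\frac12$ on these intervals if $\eta$ is small. Every derivative of $p_i-1$ on $I_n$ tends to zero faster than any power of $n$. Hence $p_i$ is smooth across $t=\frac34$, with bounds that are uniform over the family.

By (4.3), the integral of $\prod_ip_i$ over $I_n$ equals $\ell_n+c_n\prod_i\psi_{n,i}$. Its integral over $[\frac12,1]$ is therefore $\frac12+g$, as required.

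*Step 3: normalisation.* Let $Z_i(t)=\int p_i(t,\cdot)\,\mathrm d\pi$ and $Z=\prod_iZ_i$. Replace $p_i$ by $p_i/Z_i$, and use $\int_0^tZ\big/\int_0^1Z$ as the new parameter. This gives (4.2) and preserves the other properties. ∎

**Theorem 4.4 (Transport with one auxiliary variable).** *Every regular target has a tame transport map $T\colon\Omega_{d+1}\to\Omega_d$ of the form (1.2). Moreover, for bounded measurable $f$, the conditional mean $h_f(z_0)=\int f(T(z_0,z))\,\mathbb P_{\rm ref}(\mathrm dz)$ is smooth and*

$$|h_f^{(n)}(z_0)|\le C_{n,\varepsilon}\,e^{\varepsilon z_0^2}\sup|f|\qquad(n\in\mathbb N_0,\ \varepsilon>0).\tag{4.4}$$

*In (G), these constants and the tameness constants depend on $\rho$ only through those in (4.1).*

**Proof.** In (U), apply Lemma 4.3 to $G=\rho$ with $\pi$ uniform. Put $t=(z_0+1)/2$ and define $T_i$ by

$$\int_{-1}^{T_i}p_i(t,y)\,\mathrm dy=z_i+1.$$

By the implicit function theorem, $T$ is smooth on the closed cube. Given $z_0$, its components are independent with densities $p_i(t,\cdot)/2$. This yields (4.4), and (4.2) shows that $T$ is a transport map.

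In (G), infinitely many local representations must be joined by a single smooth curve. This is done in Appendix A. ∎

**Corollary 4.5.** *Let $T$ be the map of Theorem 4.4, $\alpha,n\in\mathbb N$ and $0<\varepsilon<\frac12$.*

*(a) Every rule $Q$ on $\Omega_{d+1}$ satisfies*

$$e_\alpha(T_\sharp Q)\le C\Lambda(Q)\,e_\alpha(Q)^{1/2-\varepsilon},\qquad e_{2\alpha}(T_\sharp Q)\le C\Lambda(Q)\,e_\alpha(Q)^{1-\varepsilon}.$$

*(b) If $Q'$ is a rule for $z_0$ and $Q''$ is a rule for $(z_1,\dots,z_d)$, then*

$$e_\alpha\big(T_\sharp(Q'\otimes Q'')\big)\le C\Lambda(Q')\Lambda(Q'')\big(e_n(Q')^{1-\varepsilon}+e_\alpha(Q'')^{1-\varepsilon}\big).$$

*For the Gaussian mixtures of Example 4.2, $C$ depends only on $d,R,\alpha,n$ and $\varepsilon$.*

**Proof.** Only multi-indices $\nu\le2\alpha$ occur in (3.2), so the proof of (3.1) applies with $k=2$ and gives (a).

For (b), split the error functional as

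$$Q'\otimes(Q''-\mathbb P_{\rm ref})+(Q'-\mathbb P_{\rm ref})\otimes\mathbb P_{\rm ref}.$$

For fixed $z_0$ the map $T$ acts coordinatewise. Derivatives of $f\circ T$ of order $\beta\le\alpha$ in $z_1,\dots,z_d$ are thus bounded by $C_\varepsilon\|f\|_\alpha e^{\varepsilon(z_0^2+\dots+z_d^2)}$. Apply Lemma A.1 at each node of $Q'$ to bound the first term. For the second, apply Lemma A.1 to $h_f$, using (4.4). ∎

In (b), take $\alpha$-optimal rules $Q''$ with $N$ nodes and $n$-optimal rules $Q'$ with about $N^{\alpha/n}$ nodes. The resulting order on $\mathcal F^\alpha$ is $\alpha/(1+\alpha/n)$, which tends to $\alpha$ as $n\to\infty$.

## 5 Limits of Transport

The next theorem assumes no smoothness of the density or of the map. Its proof shows that a high order forces enough regularity to differentiate the map.

**Theorem 5.1 (No map retains more than half).** *Let $\alpha\ge2$, and suppose that $\mathbb P_{\rm tar}$ is not the product of its marginals. Then $\operatorname{ord}_\alpha(T)\le\alpha/2$ for every $s$ and every transport map $T\colon\Omega_s\to\Omega_d$. This remains true if Definition 3.1 is restricted to rules with positive weights.*

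**Proof.** Suppose that $\alpha/2<\tau<\operatorname{ord}_\alpha(T)$, so that $\tau>1$. We use this assumption only through Lemmas A.3 and A.4, whose proofs involve only positive rules. Fix $i$, put $u=\arctan T_i$, and work in the interior of $\Omega_s$.

*Step 1: weak derivatives.* Choose $\zeta\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,\alpha-1$. Let $P_n^j$ denote convolution with $2^n\zeta(2^n\,\cdot)$ in the variable $z_j$, and let $D_n^j=P_{n+1}^j-P_n^j$. Then $2^{-n}\partial_jD_n^j$ is convolution with a $2^{-n}$-kernel in the sense of Lemma A.3. For compact $E$, indices $j\ne l$ and $n,n'\ge n_0(E)$, that lemma gives

$$\|\partial_jD_n^ju\|_{L^1(E)}\le C2^{(1-\tau)n},\qquad \|\partial_j\partial_lD_n^jD_{n'}^lu\|_{L^1(E)}\le C2^{(1-\tau)(n+n')}.$$

Both bounds are summable. Write $P^j=P^j_{n_0}$, and note that $\partial_jP^j$ is convolution with an integrable kernel of small support. Since $u=P^ju+\sum_{n\ge n_0}D_n^ju$, the first bound gives $\partial_ju\in L^1_{\rm loc}$. The second gives $\partial_j\partial_l(I-P^j)(I-P^l)u\in L^1$ on the interior of $E$. The remaining part of $\partial_j\partial_lu$ is

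$$(\partial_jP^j)\partial_lu+(\partial_lP^l)\partial_ju-(\partial_jP^j)(\partial_lP^l)u,$$

which is also integrable there. Hence $\partial_j\partial_lu\in L^1_{\rm loc}$.

*Step 2: each component uses one input.* Lemma A.4 with $k=2$ now gives

$$\partial_ju\;\partial_lu=0\quad\text{a.e.}\qquad(j\ne l).\tag{5.1}$$

If $w$ and $\partial_lw$ are locally integrable, then $\partial_lw=0$ a.e. on $\{w=0\}$. This is the one-dimensional fact applied on almost every line. Thus $\partial_j\partial_lu$ vanishes a.e. on $\{\partial_ju=0\}$ and a.e. on $\{\partial_lu=0\}$. By (5.1), it vanishes almost everywhere.

Consequently each $\partial_ju$ is a function of $z_j$ alone. By (5.1) and Fubini's theorem, at most one of these functions is non-zero. So $u$ agrees a.e. with a locally absolutely continuous function of a single variable $z_{j(i)}$.

*Step 3: independence.* Suppose that $j(i)=j(i')$ for some $i\ne i'$. Then $(\arctan T_i,\arctan T_{i'})$ lies almost surely on a locally rectifiable curve. Such a curve has area zero, which is impossible because $\mathbb P_{\rm tar}$ has a density. The indices $j(i)$ are therefore distinct, and $T_1,\dots,T_d$ are independent. This contradicts the hypothesis. ∎

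**Corollary 5.2 (The optimal order).** *For every regular non-product target, in either setting and in every dimension $d\ge2$,*

$$\max_{s,\,T}\ \operatorname{ord}_\alpha(T)=\alpha/2\qquad\text{for all }\alpha\ge2.$$

*The map of Theorem 4.4 attains the maximum for all $\alpha$ simultaneously. For this map, $\mathcal F^m\subseteq\mathcal C_T$ if and only if $m\ge2\alpha$.*

**Proof.** The map is tame with $k(T)\le2$. Theorems 3.4(c) and 5.1 exclude $k(T)=1$. All assertions now follow from Theorems 3.4 and 5.1. ∎

In (U), a regular product target has a smooth coordinatewise transport, whose order is $\alpha$. So arbitrarily weak dependence halves the optimal order, and stronger dependence does not reduce it further.

### 5.1 Diffeomorphic Transport to Gaussian Mixtures

Parametrise the mixtures $\sum_{j=1}^Jw_j\mathcal N(a_j,\Sigma_j)$ by their positive weights, centres and positive definite covariances, and equip this parameter set with Lebesgue measure.

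**Theorem 5.3.** *For each $d\ge2$ there is $J_0$ such that the following holds for every $J\ge J_0$ and almost every mixture with $J$ components. Every $C^\infty$ diffeomorphism $T$ of $\mathbb R^d$ that transports $\mathcal N(0,\operatorname{Id}_d)$ to the mixture has $k(T)=d$. In particular, $\operatorname{ord}_\alpha(T)\le\alpha/d$ for all $\alpha$.*

**Proof.** Fix $r$ so large that

$$\binom{r+d}{d}-1>d+d\binom{r+d}{d-1}.\tag{5.2}$$

Let $\mathcal J(x)$ be the vector of derivatives of $\log\rho$ at $x$ of total orders $1,\dots,r$. Its length is the left-hand side of (5.2). Differentiate the identity

$$\log\rho(T(z))=\text{const}-\tfrac12|z|^2-\log|\det DT(z)|.$$

This expresses $\mathcal J(T(z))$ as a universal rational function of $z$ and of the derivatives of $T$ of orders $1,\dots,r+1$. The denominators are powers of $\det DT$.

Suppose that $k(T)<d$. For $\sigma\colon\{1,\dots,d\}\to\{1,\dots,d\}$, let $Z_\sigma$ be the set where $\partial_{\sigma(i)}T_i=0$ for all $i$. These finitely many closed sets cover $\mathbb R^d$, so one of them has non-empty interior. There each $T_i$ depends locally on only $d-1$ variables. The number of arguments that remain in our rational functions is then at most the right-hand side of (5.2).

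The rational functions are therefore algebraically dependent, and satisfy a non-zero polynomial relation that depends only on $\sigma$, $d$ and $r$. Let $P$ be the product of these polynomials over all $\sigma$ compatible with $\det DT\neq0$. Then $P(\mathcal J(x))=0$ on an open set. By analyticity, $P(\mathcal J(0))=0$.

Now $P(\mathcal J(0))$ is a real-analytic function on the connected parameter set. It remains to show that it is not identically zero when $J\ge J_0=\binom{r+d}{d}$. Take $\Sigma_j=\operatorname{Id}$, and choose centres at which no non-zero polynomial of degree at most $r$ vanishes simultaneously. Up to a constant, $\log\rho(x)+|x|^2/2$ is the cumulant generating function of $\sum_j\tilde w_j\delta_{a_j}$, where $\tilde w_j\propto w_je^{-|a_j|^2/2}$. As the weights vary, the moments of orders $1,\dots,r$ of this measure fill an open set. So do its cumulants, and hence so does $\mathcal J(0)$. ∎

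**Remark 5.4.** For Gaussian mixtures, the vector field of Klebanov and Sullivan (2023, Theorem 5.1) is smooth and grows at most linearly. Its flow is thus a $C^\infty$ diffeomorphism, and Theorem 5.3 applies. No other choice of a smooth complete vector field on $\mathbb R^d$ avoids the factor $d$ for these targets.

## 6 Conclusion and Outlook

Transport can guarantee a dimension-independent order on classes of mixed smoothness. For regular non-product targets the best such order is half the original one. It is attained by writing the target as a smooth one-parameter mixture of product distributions, which costs one auxiliary variable. Smooth diffeomorphisms generically retain at most the fraction $1/d$ for Gaussian mixtures with many components.

These results concern exponents. Our constants do not depend on the number of mixture components, but they do depend on the dimension and on the bound $R$ in Example 4.2. The map is not given in closed form, and we have not studied its computational cost. Three questions remain open: whether weighted classes allow constants independent of $d$, whether a non-injective map with only $d$ inputs can attain $\alpha/2$, and what non-smooth maps can achieve on $\mathcal F^1$.

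## A Supporting Technical Results

Fix a smooth $\chi\colon\mathbb R^s\to[0,1]$ that equals one for $|z|\le1$ and vanishes for $|z|\ge\sqrt2$.

**Lemma A.1.** *Let $0<\varepsilon\le\frac1{16}$, and let $g\in\mathcal F^\alpha$ satisfy $|\partial^\beta g(z)|\le e^{\varepsilon|z|^2}$ for $\beta\le\alpha$. Then*

$$|Qg-\mathbb P_{\rm ref}\,g|\le C\Lambda(Q)\,e_\alpha(Q)^{1-16\varepsilon}.$$

**Proof.** The error is always at most $C\Lambda(Q)$, so assume $\delta=e_\alpha(Q)\le1/e$. Put $R^2=8\log(1/\delta)$ and $g_1=g\,\chi(\cdot/R)$. Then $\|g_1\|_\alpha\le C\delta^{-16\varepsilon}$ and $|g-g_1|\le\delta e^{|z|^2/4}$. Add the errors of the two parts. ∎

The next lemma is the standard dyadic decomposition for mixed smoothness; see Dũng, Temlyakov and Ullrich (2018). To use it in (U), first extend the function to the whole space by higher-order reflection and a cutoff in each variable. This increases $\|\cdot\|_\alpha$ by at most a constant factor.

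**Lemma A.2.** *If $f\in\mathcal F^\alpha(\mathbb R^s)$ and $\|f\|_\alpha\le1$, then $f=\sum_{n\in\mathbb N_0^s}f_n$ uniformly, where*

$$\|f_n\|_m\le C_m2^{(m-\alpha)|n|_1}\qquad(m\in\mathbb N_0).$$

*Each $f_n$ is the convolution of $f$ with a kernel whose Fourier transform is supported in $\prod_j[-2^{n_j+1},2^{n_j+1}]$.*

**Proof.** Take an even $\hat\omega\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Put $\omega_0=\omega$ and $\omega_l=2^l\omega(2^l\cdot)-2^{l-1}\omega(2^{l-1}\cdot)$ for $l\ge1$, and let $f_n=f*\bigotimes_j\omega_{n_j}$. Since $\hat\omega_1$ vanishes near zero, $\omega_l$ is, for $l\ge1$, the $\alpha$-th derivative of a function of $L^1$-norm $C2^{-\alpha l}$. This proves the case $m=0$, and Bernstein's inequality gives the others. The partial sums over cubes are mollifications of $f$, so the sum is $f$. ∎

We also use the **Richter–Tchakaloff theorem** (Richter, 1957; Bayer and Teichmann, 2006). Given a probability measure and $n$ integrable real functions, there is a probability measure with at most $n+1$ atoms that gives these functions the same integrals.

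Fix $A\ge1$. An *$h$-kernel* is a signed measure on $[-Ah,Ah]$ of total variation at most $A$ that annihilates all polynomials of degree less than $\alpha$.

**Lemma A.3.** *Let $T$ be a transport map, $0<\tau<\operatorname{ord}_\alpha(T)$, and $E$ a compact subset of the interior of $\Omega_s$. There are $C,h_*>0$ with the following property. Let $L$ be the composition of convolutions with $h_l$-kernels in distinct variables $z_{j_1},\dots,z_{j_k}$, where $k\ge1$ and $0<h_l\le h_*$. Then*

$$\|L(f\circ T)\|_{L^1(E)}\le C(h_1\cdots h_k)^\tau\|f\|_\alpha\qquad(f\in\mathcal F^\alpha).$$

**Proof.** It suffices to treat real $f$. Choose $h_*\le1$ so that $E'=E+[-Ah_*,Ah_*]^s$ lies in the interior of $\Omega_s$. Write $M=(h_1\cdots h_k)^{-1}$. If the claim fails, there is a sequence of pairs $(L,f)$ with $\|f\|_\alpha\le1$ and

$$M^\tau\|L(f\circ T)\|_{L^1(E)}\to\infty.\tag{A.1}$$

The norms in (A.1) are bounded, so $M\to\infty$.

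Let $\psi=L^*\big(\mathbf 1_E\operatorname{sgn}L(f\circ T)\big)$, where $L^*$ is the adjoint convolution. This function is bounded by $A^s$, is supported in $E'$, and has integral zero. Hence $\mu=\mathbb P_{\rm ref}+c\,\psi\,\mathrm dz$ is a probability measure for a fixed $c>0$. The definition of $\psi$, and Taylor's formula in each of the variables $z_{j_l}$, give

$$(\mu-\mathbb P_{\rm ref})(f\circ T)=c\|L(f\circ T)\|_{L^1(E)},\qquad |(\mu-\mathbb P_{\rm ref})g|\le CM^{-\alpha}\|g\|_\alpha.\tag{A.2}$$

We now replace $\mu$ by a rule with about $M$ nodes. Let $R^2=4\alpha\log M$. Given $g$ with $\|g\|_\alpha\le1$, extend $g\,\chi(\cdot/R)$ with period $4R$ in each variable. Apply Lemma A.2, and let $g_M$ be the sum of the terms with $|n|_1\le\log_2M$. Then $g_M$ lies in a space $V_M$ of trigonometric polynomials that does not depend on $g$, and

$$\dim V_M\le CR^s\sum_{|n|_1\le\log_2M}2^{|n|_1}\le M^{1+o(1)}.$$

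Moreover $|g-g_M|\le M^{-\alpha+o(1)}$ for $|z|\le R$, and $|g-g_M|\le C$ everywhere. As $e^{R^2/4}=M^\alpha$,

$$|g(z)-g_M(z)|\le M^{-\alpha+o(1)}e^{|z|^2/4}\qquad(z\in\Omega_s).\tag{A.3}$$

By the Richter–Tchakaloff theorem, there is a positive rule $Q$ with at most $N=M^{1+o(1)}$ nodes that agrees with $\mu$ on $V_M$, on $e^{|z|^2/4}$ and on $f\circ T$. Then $\Lambda(Q)\le C$, and (A.2) and (A.3) give $e_\alpha(Q)\le N^{-\alpha+o(1)}$. Along a subsequence with increasing $N$, these rules are $\alpha$-optimal.

However, (A.1) and (A.2) give $e_\alpha(T_\sharp Q)\ge M^{-\tau}=N^{-\tau+o(1)}$ eventually. This contradicts $\tau<\operatorname{ord}_\alpha(T)$. ∎

**Lemma A.4.** *Suppose that $\operatorname{ord}_\alpha(T)>\alpha/k$ and $u=\arctan T_i\in W^{1,1}_{\rm loc}$. Then $\partial_{j_1}u\cdots\partial_{j_k}u=0$ a.e. for all distinct $j_1,\dots,j_k$.*

**Proof.** Choose $\alpha/k<\tau<\operatorname{ord}_\alpha(T)$ and fix $t>0$. Let $L$ take the $\alpha$-th forward difference with step $h\le1$ in each of the variables $z_{j_l}$. The function $f(x)=\exp(\mathrm it\arctan(x_i)/h)$ has $\|f\|_\alpha\le C_th^{-\alpha}$. By Lemma A.3,

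$$\|Le^{\mathrm itu/h}\|_{L^1(E)}\le C_th^{k\tau-\alpha}\to0\qquad(h\to0).$$

For every vector $y$, the quotient $(u(\cdot+hy)-u)/h$ converges to $y\cdot\nabla u$ in $L^1(E)$. Expanding the differences, we obtain

$$e^{-\mathrm itu/h}\,Le^{\mathrm itu/h}\longrightarrow\prod_{l=1}^k\big(e^{\mathrm it\partial_{j_l}u}-1\big)^\alpha\quad\text{in }L^1(E).$$

The product therefore vanishes a.e., simultaneously for $t=1,\frac12,\frac13,\dots$. At a point where all $\partial_{j_l}u$ are non-zero, this fails for small $t$. ∎

Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. Let $\varphi$ be the density of $\tanh Z$ for $Z\sim\mathcal N(0,1)$, and put $\varphi_d=\varphi^{\otimes d}$. At $y=\tanh\xi$ we have $\varphi(y)=\gamma(\xi)\cosh^2\xi$, and each derivative of $\varphi$ is $O(e^{C|\xi|}\gamma(\xi))$. So $\varphi$, extended by zero, is $C^\infty$ on $\mathbb R$.

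**Lemma A.5.** *Let $p$ range over a controlled family on $[0,1]\times[-1,1]$ with $\int p(t,y)\varphi(y)\,\mathrm dy=1$. Let $S(t,\cdot)$ be the increasing map that transports $\gamma$ to $q(t,\xi)=p(t,\tanh\xi)\gamma(\xi)$. Then $S$ is smooth, and each of its derivatives is bounded by a polynomial in $|z|$, uniformly in $t$ and $p$.*

**Proof.** Let $F(t,\cdot)$ be the distribution function of $q(t,\cdot)$. The equation $F(t,S(t,z))=\Phi(z)$ shows that $S$ is smooth. Since $p\asymp1$, it also gives $\Phi(S)\asymp\Phi(z)$ and $1-\Phi(S)\asymp1-\Phi(z)$.

The Mills ratio estimate reads $\gamma(z)\asymp\langle z\rangle\Phi(z)(1-\Phi(z))$. It shows that $\log(\Phi/(1-\Phi))$ has derivative at least $c$, whence $|S-z|\le C$. Applying it again gives $q(t,S)\asymp\gamma(S)\asymp\gamma(z)$.

For $n+n'\ge1$ we have $|\partial_t^n\partial_\xi^{n'}F|\le C\langle\xi\rangle^{n'}\gamma(\xi)$. When $n'=0$, this follows by using $\int\partial_t^nq\,\mathrm d\xi=0$ and integrating over the smaller tail. Now differentiate $F(t,S)=\Phi(z)$ and divide by $q(t,S)$. Each derivative of $S$ becomes a polynomial in derivatives of lower order, with polynomially bounded coefficients. Induction completes the proof. ∎

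**Proof of Theorem 4.4 in setting (G).** The curve of product measures will travel from the origin to a small cube, represent the target there by Lemma 4.3, and return. The mass spent on travel is subtracted from the target beforehand. All constants depend on $\rho$ only through (4.1).

*Step 1: cubes.* Divide each $l+[0,1]^d$, $l\in\mathbb Z^d$, into $\lceil\langle l\rangle^b\rceil^d$ congruent cubes. Denote their centres by $x_m$ and their side lengths by $r_m\le1$. Then $r_m\asymp\langle x_m\rangle^{-b}$, and the number of centres in a ball about the origin grows polynomially with its radius.

Put $D_m=x_m+r_m[-1,1]^d$. Cubes $D_m$ that meet have comparable sizes, so each meets boundedly many others. Consequently

$$\Xi(x)=\sum_m\varphi_d\Big(\frac{x-x_m}{r_m}\Big)$$

satisfies $\Xi\asymp1$ and $|\partial^\beta\Xi|\le C_\beta r_m^{-|\beta|}$ on $D_m$.

The bound $|\nabla\log\rho|\le C\langle x\rangle^b$ gives $\rho\asymp\rho(x_m)$ on $D_m$. Together with the third condition in (4.1), it also gives

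$$\rho\ge c\,\rho(x_m)\quad\text{on}\quad[-1,1]^d\cup\bigcup_{0\le\lambda\le1}\big(\lambda x_m+r_m[-1,1]^d\big).\tag{A.4}$$

*Step 2: travel.* Take a smooth $\eta\colon\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac14]$ and equals one on $[\frac34,\infty)$. With $\tanh$ applied coordinatewise, set

$$W_m(t,z)=\eta(2t-1)\,x_m+\big(1+(r_m-1)\eta(2t)\big)\tanh z,\qquad t\in[0,1],\ z\in\mathbb R^d.$$

This first shrinks $[-1,1]^d$ and then slides it to $D_m$. Let $B_m$ be the density of $W_m(t,z)$ when $t$ is uniform and $z$ is an independent standard normal vector. It is supported in the set in (A.4), and $|\partial^\beta B_m|\le C_\beta r_m^{-d-|\beta|}$.

Put $H_m=\log(K_0/\rho(x_m))\ge0$, $L_m=\log\langle x_m\rangle$ and $\kappa_m=\exp(-\sqrt{H_mL_m})\le1$. By (4.1), $H_m\ge nL_m-C_n$ for every $n$. It follows that

$$c_\varepsilon\,\rho(x_m)^\varepsilon\le\kappa_m\le C_n\langle x_m\rangle^{-n}\qquad\text{for all }\varepsilon>0,\ n\in\mathbb N.\tag{A.5}$$

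For $0<\kappa\le1$, define $v_m=\kappa\,\kappa_m\rho(x_m)r_m^d$ and $B=\sum_mv_mB_m$. By (A.4) and (A.5), the series converges uniformly with all derivatives, and

$$|\partial^\beta B|\le C_\beta\,\kappa\,\rho\sum_m\kappa_mr_m^{-|\beta|}\le C'_\beta\,\kappa\,\rho.$$

Fix $\kappa$ so that $B\le\rho/2$.

*Step 3: exact decomposition.* We have

$$\rho(x)=\sum_mv_mB_m(x)+\sum_m\varphi_d\Big(\frac{x-x_m}{r_m}\Big)\frac{\rho(x)-B(x)}{\Xi(x)}.\tag{A.6}$$

By Steps 1 and 2, the functions

$$G_m(y)=\frac1{\rho(x_m)}\,\frac{\rho-B}{\Xi}(x_m+r_my),\qquad y\in[-1,1]^d,$$

form a controlled family. In particular, the $m$-th term of the second sum in (A.6) has mass $v'_m\asymp\rho(x_m)r_m^d$.

Apply Lemma 4.3 to $G_m$ with $\pi=\varphi\,\mathrm dy$, and Lemma A.5 to the resulting functions $p_{m,i}$. This gives maps $S_{m,i}$ with $S_{m,i}(t,z)=z$ for $t$ near $0$ and $1$. Define

$$Y_m(t,z)=x_m+r_m\big(\tanh S_{m,i}(t,z_i)\big)_{i=1}^d.$$

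By (4.2), the density of $Y_m(t,z)$ is the $m$-th term of the second sum in (A.6), divided by $v'_m$.

*Step 4: the map.* The numbers $q_m=v_m+v'_m\asymp\rho(x_m)r_m^d$ have sum one. Relabel them so that $q_1\ge q_2\ge\cdots$. Divide $[0,1)$ into consecutive blocks of lengths $q_m$. Divide the $m$-th block into three intervals of lengths $v_m/2$, $v'_m$ and $v_m/2$.

When $\Phi(z_0)$ lies in one of these intervals, let $t\in[0,1]$ be its affine coordinate there. Define $T(z_0,z)$ on the three intervals to be, respectively,

$$W_m(t,z),\qquad Y_m(t,z),\qquad W_m(1-t,z).$$

Near each junction, both adjacent formulae equal $\tanh z$, or both equal $x_m+r_m\tanh z$. The junctions accumulate only at $1$. Hence $T$ is smooth on $\mathbb R^{d+1}$. It has the form (1.2), and by (A.6) it is a transport map.

*Step 5: growth.* By (4.1) and (A.5), for every $\varepsilon\in(0,1)$,

$$\langle x_m\rangle\le C_\varepsilon q_m^{-\varepsilon},\qquad \min\{v_m,v'_m\}\ge c_\varepsilon q_m^{1+\varepsilon},\qquad\sum_mq_m^\varepsilon\le C_\varepsilon.$$

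Let $\Phi(z_0)$ lie in the $m$-th block. Since the block lengths are non-increasing,

$$1-\Phi(z_0)\le\sum_{l\ge m}q_l\le C_\varepsilon q_m^{1-\varepsilon}.$$

With $\varepsilon=\frac12$ this yields $q_m^{-1}\le Ce^{2z_0^2}$. Together with $\gamma(z_0)\le C\langle z_0\rangle(1-\Phi(z_0))$, it also yields, for $n\ge1$,

$$\Big|\frac{\mathrm d^nt}{\mathrm dz_0^n}\Big|\le\frac{C_n\langle z_0\rangle^{n-1}\gamma(z_0)}{\min\{v_m,v'_m\}}\le C_{n,\varepsilon}\langle z_0\rangle^nq_m^{-2\varepsilon}.$$

As $\varepsilon$ is arbitrary, $\langle x_m\rangle$ and each derivative of $t$ are $O(e^{\varepsilon z_0^2})$ for every $\varepsilon>0$, uniformly in $m$. By construction and Lemma A.5, the maps $W_m$, $Y_m$ and their derivatives are bounded by $C\langle x_m\rangle$ times a polynomial in $|z|$. The chain rule shows that $T$ is tame.

Finally, for fixed $t$ the density of $W_m(t,\cdot)$ is a shifted and scaled copy of $\varphi_d$, with scale at least $r_m$. That of $Y_m(t,\cdot)$ is a fixed affine image of $\prod_ip_{m,i}(t,y_i)\varphi(y_i)$. In both cases, each $t$-derivative of the density has $L^1$-norm bounded by a constant times a power of $\langle x_m\rangle$. Another application of the chain rule gives (4.4). ∎
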